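# Recovering the network of a sparse neural ordinary differential equation from one trajectory

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Deep neural networks; Gaussian random fields; hidden nodes; ordinary differential equation; selection consistency.

*MSC 2020:* Primary 62R10; secondary 62G05, 62M40.

**Abstract:** In a sparse neural ordinary differential equation (ODE), the derivative of each of $p$ processes is an unknown function of a few processes and a stimulus. We ask whether the regulatory network can be recovered from $n$ noisy observations of one trajectory on a fixed time interval. Under a monotone stimulus, every network fits the trajectory exactly. We prove that the true network is nevertheless recoverable when the functions are independent, norm-bounded draws from a wide ReLU network prior of any depth, or from a Matérn prior. The reason is that the roughness of each process is modulated by the velocities of its parents. A pairwise test of this modulation detects direct edges under interactions of any bounded order, even with arbitrarily many hidden nodes, and needs no incoherence or restricted Hessian condition. For ReLU networks, $n=(\log p)^{24+o(1)}$ observations are sufficient to recover each parent set, and necessary in the worst case over graphs. A larger power of $\log p$ gives exact recovery of the whole network.

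## 1. INTRODUCTION

Ordinary differential equations (ODEs) are a standard description of gene regulation and brain connectivity. The object of scientific interest is usually the network, which records the processes that enter each equation. Often the only data are noisy measurements from a single time course.

A substantial literature addresses this problem by restricting the form of the equations. Chen, Shojaie & Witten (2017) proved selection consistency for additive ODEs, and Dai & Li (2022) included two-way interactions. Both assumed eigenvalue and incoherence conditions along the unknown trajectory. Bento & Ibrahimi (2014) and Bellot, Branson & van der Schaar (2022) studied systems excited by Brownian motion over a growing time horizon. For a single deterministic trajectory, Casolo, Becker & Kilbertus (2025) examined identifiability of sparse linear systems, and Boullé et al. (2026) treated finite dictionaries. In nonparametric classes, Shumaylov et al. (2025) showed that one trajectory determines a continuous vector field only if it is dense. Pan & Bölcskei (2026) bounded the number of trajectories needed to learn the field.

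Liu, Li & Wang (2022) removed the restrictions on functional form. They let each equation be a Lipschitz function of a few states and a stimulus, and fitted it with a deep neural network (DNN) having a selection layer. Their theory concerns convergence to a minimizer of a penalized loss under a restricted Hessian condition. It leaves open whether one trajectory carries enough information to determine the network.

In this article, we answer that question. Goodness of fit alone cannot determine the network, because under a monotone stimulus every graph reproduces the trajectory exactly. Yet the network can be recovered when the equations are drawn at random from the wide version of their architecture. We give an algorithm that costs $O(pn+p^2n^{1/24})$ operations for ReLU networks and allows $p$ to be as large as $\exp(n^{1/24-o(1)})$. We also prove that no method improves the exponent $1/24$. To our knowledge, this is the first selection consistency theorem for nonparametric ODEs with interactions of arbitrary bounded order that uses one trajectory of fixed length and no design condition beyond a monotone stimulus.

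Several ingredients come from earlier work. Wide networks were related to Gaussian fields by Neal (1996), and Gaussian priors for ODEs were used by Äijö & Lähdesmäki (2009) and Heinonen et al. (2018). Dhir, Power & van der Wilk (2024) showed, for static data, that priors can separate causal models that fit equally well. Quadratic variations were used to estimate local covariance by Istas & Lang (1997) and Anderes & Chatterjee (2009). Our statistic is an analogue of the leverage estimator of Wang & Mykland (2014). The new difficulty is that each field is seen only along a curve that the fields themselves generate. We handle this by combining a finite-rank Picard iteration with Gaussian conditioning of the kind used by Bolthausen (2014). The lower bound uses the covering argument of Yang & Barron (1999), with a covariance comparison in the spirit of Munk & Schmidt-Hieber (2010).

Section 2 describes the model, and Section 3 the algorithm. Section 4 states the guarantees and the lower bound. Section 5 discusses their scope. Proofs are in the Appendix.

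## 2. MODEL

We begin with the ODE system and its lack of identifiability, and then describe the random networks.

### 2.1. The ODE System

Let $x(t)=(x_1(t),\ldots,x_p(t))^T$, $t\in[0,1]$, and let $u(t)$ be a smooth scalar stimulus. Node $i$ has a parent set $S_i\subseteq\{1,\ldots,p\}$ with $|S_i|\le s$, where $s$ is fixed. Cycles, self-loops and nodes with many children are allowed. With $z_i(t)=(x_{[S_i]}(t),u(t))$, the system is

$$\dot x_i(t)=f_i(z_i(t)),\qquad i=1,\ldots,p,\tag{1}$$

started from an unknown deterministic state. We observe

$$y_i(t_m)=x_i(t_m)+\sigma\varepsilon_{im},\qquad t_m=m/n,\quad m=1,\ldots,n.\tag{2}$$

The $\varepsilon_{im}$ are independent standard normal variables, independent of $f$, and $\sigma>0$ is known.

**Proposition 1.** *Suppose that $\dot u>0$ and the $f_i$ are Lipschitz. For any sets $S_1',\ldots,S_p'$, there is a Lipschitz system with exactly these parent sets and the same trajectory.*

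The smoothed stimulus that Liu, Li & Wang (2022) supply to their networks has $\dot u>0$. For such a stimulus, no estimator is selection consistent at every member of their function class. We therefore ask about typical members.

### 2.2. Wide Sparse DNN Architecture

Give each $f_i$ its own network. A selection layer multiplies the $k$th coordinate of $z_i$ by a weight $w_k\ne0$. It is followed by $H\ge1$ ReLU layers with independent Gaussian weights and biases. As the widths grow, $f_i$ converges in distribution, uniformly on compact sets, to a centred Gaussian field (Hanin, 2023).

The covariance $K^{[H]}$ of the limit is given by the recursion of Cho & Saul (2009). In one standard scaling,

$$K^{[0]}(z,z')=1+\sum_kw_k^2z_kz_k',\qquad K^{[l+1]}=1+K^{[l]}+\frac{A_l}{\pi}(\sin\theta_l-\theta_l\cos\theta_l),\tag{3}$$

where $A_l=\{K^{[l]}(z,z)K^{[l]}(z',z')\}^{1/2}$ and $\theta_l=\arccos(K^{[l]}/A_l)$. The depth and selection weights are unknown and may vary with $i$.

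We also cover smoother fields. Throughout, $b\ge2$ is a known integer, and

$$\nu=b-\tfrac12,\qquad \gamma=(2\nu+1)(2\nu+3).$$

Here $\nu$ is the smoothness of $f_i$. ReLU networks have $b=2$, $\nu=3/2$ and $\gamma=24$.

## 3. ALGORITHM

The intuition is as follows. A wide ReLU network has many small kinks, and the faster $z_i$ moves, the more kinks it crosses. The fine-scale energy of $\dot x_i$ is therefore a smooth function of $(z_i,\dot z_i)$, and it inherits the fluctuations of $\dot x_j$ for each parent $j$. The fine-scale fluctuations of different velocities come from independent fields and are nearly uncorrelated. So we estimate the energy of node $i$ at a fine scale, and correlate it with the velocity of node $j$ at a coarser scale.

Choose $\Psi\in C_c^\infty(0,1)$ orthogonal to polynomials of degree at most $b$, with $2(2b-1)!\int\Psi^2=1$. Then $\psi=\Psi^{(b)}$ is orthogonal to polynomials of degree at most $2b$. Fix $\beta\in(0,1/4]$, and put

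$$M=n^{1/\gamma},\qquad \tau=M^{-\beta/3}.$$

Let $h$ and $\delta$ be $M^{-(2\nu+1)}$ and $M^{-(1-\beta)}$, respectively, rounded up to integer powers of two.

For $a\in\{h,\delta\}$ and $0\le k<1/a$, the empirical wavelet coefficient of $\dot x_i$ and its noise variance are

$$\hat d^{\,a}_{ik}=-\frac1{na^{\nu+2}}\sum_{m}y_i(t_m)\psi'\Big(\frac{t_m}a-k\Big),\qquad \sigma_{a,k}^2=\frac{\sigma^2}{n^2a^{2\nu+4}}\sum_m\psi'\Big(\frac{t_m}a-k\Big)^2.\tag{4}$$

The coarse coefficients of the energy are

$$U_{il}=\frac h{\delta^{\nu+1}}\sum_k\psi\Big(\frac{kh}\delta-l\Big)\big\{(\hat d^{\,h}_{ik})^2-\sigma^2_{h,k}\big\},\qquad 0\le l<1/\delta.\tag{5}$$

The statistic for the edge $j\to i$ is

$$T_{ji}=\max_{L\le1/\delta}\Big|\delta\sum_{l<L}U_{il}\,\hat d^{\,\delta}_{jl}\Big|.\tag{6}$$

**Algorithm 1.** Network estimation procedure.

*Input:* the observations, $b$, $\sigma$ and $\beta$.

1. Compute (4) at both scales for every node.
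2. Compute (5) for every node.
3. Compute (6) for every ordered pair, including $j=i$.

*Output:* $\hat S_i=\{j:T_{ji}>\tau\}$, $i=1,\ldots,p$.

The cost is $O(pn+p^2M)$. The procedure uses neither $s$, nor the stimulus values, nor the covariances of the fields.

## 4. CONVERGENCE ANALYSIS

We first isolate the property of the covariance that the proofs use.

**Definition 1 (Regular covariance).** A covariance $K$ on $\mathcal Z=[-B,B]^d$ is *regular of order $b$* if

$$K(z,z')=(-1)^b\phi(z,z'-z)+K_0(z,z'),\tag{7}$$

where:

- $K_0$ has Lipschitz derivatives of order $2b-1$;
- $\phi(z,v)$ is smooth for $v\ne0$, and $\phi(z,rv)=|r|^{2\nu}\phi(z,v)$ for real $r$;
- $\nabla_v^2\phi(z,v)$ is positive definite for $v\ne0$.

Euler's identity then gives $\phi(z,v)>0$ for $v\ne0$.

**Proposition 2.** *For every $H\ge1$, the ReLU covariance $K^{[H]}$ is regular of order $2$. The Matérn covariance of smoothness $b-1/2$, with any nonsingular matrix of length scales, is regular of order $b$.*

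Fix $B\ge\|u\|_\infty+3$, $c_0>0$ and constants $R_4,R_5,\ldots$, and let $\mathcal Z_i=[-B,B]^{|S_i|+1}$. Let $\mathcal E$ be the event that (1) has a solution on $[0,1]$ and that, for all $i,t,t'$ and $k\ge4$,

$$|x_i(t)|\le B-1,\qquad \|f_i\|_{C^{\nu-1/k}(\mathcal Z_i)}\le R_k,\qquad |z_i(t)-z_i(t')|\ge c_0|t-t'|.$$

The last inequality is automatic if $\dot u\ge c_0$. We use two conditions.

**(C1)** The $f_i$ are independent. On $\mathcal Z_i$, the law of $f_i$ has density at most $\kappa$ with respect to a Gaussian measure with mean $\mu_i\in C^{b+1}$ and a covariance that is regular of order $b$, with leading term $\phi_i$. The constant $\kappa$, the norms of the $\mu_i$ and the bounds in Definition 1 are uniform in $i$ and $p$.

**(C2)** $P(\mathcal E)=1$.

**Example 1.** Suppose that $\dot u\ge c_0$ and $|x_i(0)|\le1$. Take independent wide ReLU networks of bounded depth, with $|w_k|$ bounded above and away from zero. Condition each on $\|f_i\|_\infty\le B-2$ and on the Hölder bounds above. For large $R_k$, these events have probability bounded away from zero: cover a Hölder ball by finitely many sup-norm balls and apply Anderson's inequality. Thus (C1) and (C2) hold for every graph with $|S_i|\le s$.

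Let $\partial_j\phi_i$ be the derivative of $\phi_i(z,v)$ in the coordinate of $v$ that corresponds to $x_j$. Set it to zero if $j\notin S_i$. Define

$$V_i(t)=\phi_i(z_i(t),\dot z_i(t)),\qquad \Lambda_{ji}=\sup_{t\le1}\Big|\int_0^t\partial_j\phi_i(z_i(r),\dot z_i(r))\,V_j(r)\,dr\Big|.$$

In particular, $\Lambda_{ji}=0$ when $j\notin S_i$. The first theorem shows that $T_{ji}$ estimates $\Lambda_{ji}$, and that $\Lambda_{ji}$ is rarely small on an edge.

**Theorem 1.** *Suppose (C1) holds. There is an $n_0$, independent of $p$ and the graph, such that the following hold for $n\ge n_0$.*

*(a) For all $i$ and $j$,*

$$P\big(\{|T_{ji}-\Lambda_{ji}|>\tau/2\}\cap\mathcal E\big)\le\exp(-M^{1-2\beta}).$$

*(b) For $j\in S_i$,*

$$P\big(\{\Lambda_{ji}\le2\tau\}\cap\mathcal E\big)\le\exp\big(-M^{\beta/\{7(2\nu+1)\}}\big).$$

Selection consistency follows.

**Theorem 2.** *Suppose (C1) and (C2) hold, and let $n\to\infty$. The following limits are uniform over graphs with $|S_i|\le s$.*

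*(a) Suppose $n\ge(\log p)^{\gamma'}$ for some $\gamma'>\gamma$, and choose $\beta$ with $(1-2\beta)\gamma'>\gamma$. Then*

$$P(\hat S_i\subseteq S_i\text{ for all }i)\to1\qquad\text{and}\qquad\max_iP(\hat S_i\ne S_i)\to0.$$

*(b) If $n\ge(\log p)^{29(2\nu+1)\gamma}$ and $\beta=1/4$, then $P(\hat S_i=S_i\text{ for all }i)\to1$.*

We make two remarks. First, the exponents do not depend on $s$, although $f_i$ is a nonparametric function of up to $s+1$ variables.

Second, $T_{ji}$ uses only the series $y_i$ and $y_j$. Theorem 2 therefore remains true when only some nodes are recorded, with $p$ replaced by their number and $S_i$ by the set of recorded parents. Hidden common causes and hidden mediators create no false edges, however many there are.

The next theorem shows that the exponent in Theorem 2(a) is optimal, already for $s=1$. For $J<p$, let $P_J$ denote the model with $x(0)=0$, $S_p=\{J\}$ and $S_j=\emptyset$ for $j<p$. The functions $f_1,\ldots,f_{p-1}$ are identically distributed, the laws of the functions do not depend on $J$, and $\mu_p=0$.

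**Theorem 3.** *Suppose $\dot u>0$, $p\ge3$, and the models $P_J$ satisfy (C1) and (C2). For every $\eta>0$ there is a constant $C$ such that every estimator $\tilde S_p$ satisfies*

$$\frac1{p-1}\sum_{J<p}P_J(\tilde S_p=\{J\})\le\frac{C\,n^{1/\gamma+\eta}}{\log p}.$$

Thus, if $p\to\infty$ and $n\le(\log p)^{\gamma'}$ with $\gamma'<\gamma$, every method fails on some graph with probability tending to one. This holds for each regular covariance, even when it is known.

For fixed $p$, the conditioning in Example 1 is unnecessary.

**Corollary 1.** *Fix $p$, suppose $\dot u>0$, and let the $f_i$ be independent infinite-width ReLU networks.*

*(a) As $n\to\infty$, $P(\hat S_i=S_i\text{ for all }i)\to1$. The laws of the trajectory under different graphs are mutually singular.*

*(b) For networks of finite width, the probability of exact recovery tends to one as first the widths and then $n$ tend to infinity.*

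## 5. DISCUSSION

One short trajectory determines neither a nonparametric vector field nor, in the worst case, its network. For wide neural and Matérn fields, it typically does determine the network, and we have found the exact exponent of the sample size needed for a parent set. The result also supports Bayesian selection under these priors. Given the data, a posterior draw has the same law as the truth, so its average error probability is at most twice that of Algorithm 1.

The guarantees are averages over independent fields of finite smoothness. They do not cover analytic fields, narrow networks, or edges that act only through a smooth mean. The constants depend on $s$, and we do not claim that the exponent in Theorem 2(b) is optimal. Finally, the exponent $24$ calls for far denser sampling than current experiments provide. By Theorem 3, a better algorithm cannot lower it. That would take more structure or a richer experiment.

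## APPENDIX A

Constants $c,C>0$ do not depend on $n$, $p$, the graph or the scale $a$. A *scale* is a sufficiently small integer power of two, and its *cells* are the intervals $[ka,(k+1)a]$. We write $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. A statement holds *with exception $q$* if the part of $\mathcal E$ on which it fails has probability at most $q$.

We take $\alpha=\nu-1/k$, with $k\ge4$ fixed as large as needed. On $\mathcal E$, repeated differentiation of (1) gives

$$\|x_i\|_{C^{\alpha+1}}+\|V_i\|_{C^\alpha}\le C,\qquad |\dot z_i|\ge c_0,\qquad V_i\ge c.\tag{A1}$$

Put $D_k^ag=a^{-\nu-1}\int g(t)\psi(t/a-k)\,dt$ and $d_{ik}^a=D_k^a\dot x_i$. Subtracting a Taylor polynomial shows that

$$|D_k^ag|\le Ca^{q-\nu}\|g\|_{C^q},\qquad 0\le q\le b+1,\tag{A2}$$

where the norm is taken on the cell.

Integration by parts gives $d_{ik}^a=-a^{-\nu-2}\int x_i(t)\psi'(t/a-k)\,dt$. The integrand has bounded variation, so its Riemann sum has error $O(1/n)$. Since $1\le nh^{2\nu+3}\le C$, on $\mathcal E$ we have, for $a\in\{h,\delta\}$,

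$$\hat d_{ik}^{\,a}=d_{ik}^a+\zeta^a_{ik}+O(a^{\nu+1}),\qquad \zeta^a_{ik}\sim N(0,\sigma_{a,k}^2),\qquad\sigma_{a,k}^2\le C(h/a)^{2\nu+3}.\tag{A3}$$

At a given scale, the $\zeta_{ik}^a$ are independent of each other and of $f$.

The argument has four steps.

1. We compute the covariance of the wavelet coefficients along a deterministic curve (Lemma A1).
2. We prove concentration of their quadratic forms along the actual trajectory (Lemma A2).
3. We deduce a formula for the covariation of a velocity with a function of $(z_i,\dot z_i)$ (Lemma A3). This gives Theorems 1 and 2.
4. We show that the law of a child depends on its parent mainly through the local energy (Lemma A4). This gives Theorem 3.

We prove the main results first.

**Proof of Theorem 1.** (a) Put $\eta=\beta/(4\nu+2)$ and $\omega=\nu/(\nu+2)$. Define $U_{il}^0$ by (5), with $V_i(kh)$ in place of the expression in braces. Since $V_i$ is Lipschitz,

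$$|U_{il}^0-D_l^\delta V_i|\le Ch\delta^{-\nu-1}\le CM^{-\nu}.$$

The sum $\delta\sum_l|U_{il}-U_{il}^0|$ is the maximum, over $2^{1/\delta}$ choices of signs, of expressions

$$\delta^{-\nu}h\sum_kc_k\big\{(\hat d_{ik}^{\,h})^2-\sigma_{h,k}^2-V_i(kh)\big\}$$

with deterministic $|c_k|\le\|\psi\|_\infty$. Apply Lemma A2 with $a=h$ and $\lambda=2/\delta$, and take a union bound. With exception $Ce^{-1/\delta}$,

$$\delta\sum_l|U_{il}-D_l^\delta V_i|\le C\delta^{-\nu}h^{-\eta}\big(\sqrt{h/\delta}+h^\omega\big)+CM^{-\nu}\le CM^{-\beta}.\tag{A4}$$

The last inequality uses three bounds: $\delta^{-\nu}\sqrt{h/\delta}\le CM^{-(\nu+1/2)\beta}$; $\delta^{-\nu}h^\omega\le CM^{-\nu\beta}$, which holds because $(2\nu+1)\omega\ge\nu$; and $h^{-\eta}\le M^{\beta/2}$.

Next, $h/\delta\le C\delta^3$, so $\sigma_{\delta,l}^2\le C\delta^{18}$. By (A3), $\max_l|\hat d_{jl}^{\,\delta}-d_{jl}^\delta|\le C\delta$ with exception $Ce^{-1/\delta}$. By (A1) and (A2), both $|d_{jl}^\delta|$ and $|D_l^\delta V_i|$ are at most $C\delta^{-\eta}$. Together with (A4), this gives

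$$\max_L\Big|\delta\sum_{l<L}\big\{U_{il}\hat d_{jl}^{\,\delta}-(D_l^\delta V_i)d_{jl}^\delta\big\}\Big|\le C\delta^{-\eta}M^{-\beta}.$$

Now apply Lemma A3 with $F=\phi_i$, $a=\delta$ and $\lambda=2M^{1-2\beta}$. Replacing the supremum in $\Lambda_{ji}$ by a maximum over multiples of $\delta$ costs $O(\delta)$. Hence

$$|T_{ji}-\Lambda_{ji}|\le C\delta^{-\eta}(M^{-\beta/2}+\delta^{3/7})\le CM^{-3\beta/8},$$

with exception $Ce^{-1/\delta}+C\delta^{-1}\exp(-2M^{1-2\beta})$. For large $n$, the error is at most $\tau/2$ and the exception is at most $\exp(-M^{1-2\beta})$.

(b) Let $g=\partial_j\phi_i(z_i,\dot z_i)$, and choose a scale $a\asymp\tau^{1/(2\nu+1)}$. By Definition 1 and (A1),

$$\int_0^1\partial_j^2\phi_i(z_i,\dot z_i)V_j\,dt\ge c.$$

Apply Lemma A3 with $F=\partial_j\phi_i$, $\lambda=a^{-1/2}$ and $\eta=1/8$. Its error bound tends to zero. So, by (A2), with exception $Ca^{-1}\exp(-a^{-1/2})$,

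$$c/2\le a\sum_k(D_k^ag)\,d_{jk}^a\le Ca^{-\nu-1/4}\|g\|_\infty.$$

Thus $\rho=\|gV_j\|_\infty\ge ca^{\nu+1/4}$.

The function $gV_j$ is bounded and Lipschitz. It therefore has constant sign and modulus at least $\rho/2$ on an interval of length $c\rho$. It follows that $\Lambda_{ji}\ge c\rho^2\ge ca^{2\nu+1/2}$, which exceeds $2\tau$ for large $n$. The probability bound follows from $a^{-1/2}\asymp M^{\beta/\{6(2\nu+1)\}}$. ■

**Proof of Theorem 2.** By Theorem 1(a), $|T_{ji}-\Lambda_{ji}|\le\tau/2$ for all pairs, except with probability $p^2\exp(-M^{1-2\beta})$. This probability tends to zero in both parts. On the remaining event, no non-edge is selected, and every edge with $\Lambda_{ji}>2\tau$ is selected.

For (a), apply Theorem 1(b) to the at most $s$ parents of node $i$. For (b), apply it to all edges. There are at most $ps$ of them, and $\log p=o(M^{1/\{28(2\nu+1)\}})$. ■

**Proof of Theorem 3.** At the cost of a factor $\kappa$, replace the law of $f_p$ by its dominating Gaussian measure. Reveal the paths $x_1,\ldots,x_{p-1}$ to the estimator. They are independent of $f_p$, and their law does not depend on $J$.

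Let $Q_z$ be the law of $(y_p(t_m))_{m\le n}$ when $z_p=z$. For any probability measure $\bar Q$, Fano's inequality bounds the average success probability by

$$\frac{\sup_z{\rm KL}(Q_z\|\bar Q)+\log2}{\log(p-1)}.\tag{A5}$$

The supremum is over curves $z=(x_J,u)$ with $|x_J|\le B-1$ and $\|x_J\|_{C^{\alpha+1}}\le C$.

Use the notation of Lemma A4, and define $A:\mathcal K\to\mathbb R^n$ by $(A\xi)_m=\int_0^{t_m}\mathcal J\xi$. By that lemma,

$$Q_z=N\big(0,\,A(\mathcal D_W+E)A^*+\sigma^2I\big),\qquad\|E\|_{\rm HS}\le C,$$

where $W$ belongs to $\mathcal W=\{W:W\ge c,\ \|W\|_{C^\alpha}\le C\}$.

For $W'\in\mathcal W$, put $\Omega=A\mathcal D_{W'}A^*+\sigma^2I$, $Q'_{W'}=N(0,\Omega)$ and $T=\Omega^{-1/2}A$. Since $\Omega\succeq c(AA^*+I)$,

$$\|T\|\le C,\qquad\|T\|_{\rm HS}^2\le C\sum_r\min\{1,s_r(A)^2\},$$

where $s_r(A)$ are the singular values of $A$.

Define $A_0$ by replacing $t\mapsto\int_0^t\mathcal J\xi$, on each cell of length $h$, with its Taylor polynomial of degree $b$ at the left endpoint. The rank of $A_0$ is at most $(b+1)/h$. By the integral form of the remainder, each row of $A-A_0$ has squared norm at most $h^{2b+1}$. Therefore

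$$\|T\|_{\rm HS}^2\le C\big\{{\rm rank}(A_0)+\|A-A_0\|_{\rm HS}^2\big\}\le C(h^{-1}+nh^{2b+1})\le C/h.$$

Let $\lambda_r$ be the eigenvalues of $\Omega^{-1/2}{\rm Cov}(Q_z)\Omega^{-1/2}$. Then

$$\sum_r(\lambda_r-1)^2=\|T(\mathcal D_W-\mathcal D_{W'}+E)T^*\|_{\rm HS}^2\le C\big(\|W-W'\|_\infty^2/h+1\big).$$

Also $\lambda_r\ge\sigma^2/\|\Omega\|\ge c/n$. On this range, $\lambda-1-\log\lambda\le C\log(2n)(\lambda-1)^2$. Hence

$${\rm KL}(Q_z\|Q'_{W'})=\tfrac12\sum_r(\lambda_r-1-\log\lambda_r)\le C\log(2n)\big(\|W-W'\|_\infty^2/h+1\big).$$

The class $\mathcal W$ contains a sup-norm $\rho$-net with at most $\exp(C\rho^{-1/\alpha})$ elements (Kolmogorov & Tikhomirov, 1959). Let $\bar Q$ be the uniform mixture of the $Q'_{W'}$ over this net, with $\rho=M^{-\nu}$. Then

$${\rm KL}(Q_z\|\bar Q)\le C\rho^{-1/\alpha}+C\log(2n)(\rho^2/h+1)\le CM^{\nu/\alpha}+CM\log(2n).$$

Take $\alpha$ close enough to $\nu$ and substitute in (A5). ■

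**Proof of Corollary 1.** Replace each constant $1$ in (3) by $z_0z_0'$, where $z_0$ is an extra coordinate. This defines a positively homogeneous Gaussian field whose restriction to $z_0=1$ is $f_i$. Because ReLU is Lipschitz, its increments have variance at most $C$ times the squared distance. It is therefore continuous and bounded on the unit sphere.

Thus $f_i$ almost surely grows at most linearly, and the solution exists on $[0,1]$. By (7) and Kolmogorov's criterion, $f_i$ is locally $C^\alpha$ for every $\alpha<\nu$. So $P(\mathcal E)$ can be made arbitrarily close to one by choosing $B$ and the $R_k$ large. Algorithm 1 does not use these constants, and Theorem 1 gives consistency.

The data are a randomization of the trajectory. Consistency therefore forces the trajectory laws under different graphs to have total variation distance one.

For (b), use the convergence stated in Section 2.2 and Skorokhod's representation to make the finite networks converge locally uniformly, almost surely. The limits are locally Lipschitz, so the trajectories converge by Gronwall's inequality. For fixed $n$, the laws of the data then converge in total variation. ■

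**Proof of Proposition 1.** Let $\vartheta=u^{-1}$, extended by constants outside the range of $u$. For a state $\xi$ and stimulus value $w$, set

$$f_i'(\xi,w)=\dot x_i(\vartheta(w))+\sum_{j\in S_i'}\{\xi_j-x_j(\vartheta(w))\}.$$

This function is Lipschitz, depends on exactly the states in $S_i'$, and satisfies $f_i'(x(t),u(t))=\dot x_i(t)$. ■

**Proof of Proposition 2.** Recursion (3) says that $K^{[l+1]}(z,z')=1+2E\{g(z)_+g(z')_+\}$, where $g$ is centred Gaussian with covariance $K^{[l]}$. Since $g_+=(g+|g|)/2$, the kernel $K^{[l+1]}-K^{[l]}/2$ is positive semidefinite. The Gram determinant of $K^{[0]}$ at $z,z'$ is at least $c|z-z'|^2$, so the same is true for each $K^{[l]}$. Hence $\sin^2\theta_l\ge c|z-z'|^2$ on compact sets.

Write $z'-z=v=re$, with $r\ge0$ and $|e|=1$. We show by induction that

$$K^{[l]}(z,z+v)=P_l(z,v)+\phi^{[l]}(z,v)+r^4\rho_l(z,r,e).\tag{A6}$$

Here $P_l$ is a polynomial of degree at most three in $v$ with smooth coefficients, $\phi^{[l]}$ is even, homogeneous of degree three and smooth for $v\ne0$, and $\rho_l$ is smooth. This holds for $l=0$ with $\phi^{[0]}=\rho_0=0$.

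The diagonal $K^{[l]}(z,z)=l+K^{[0]}(z,z)$ is smooth and positive, and so is $A_l$. Thus $1-\cos\theta_l$ also has the form (A6). It vanishes at $v=0$ and is at least $cr^2$. It therefore equals $r^2\{q_l(z,e)+r\rho(z,r,e)\}$, where $q_l(z,\cdot)$ is a positive definite quadratic form, $\rho$ is smooth, and the expression in braces is positive.

Moreover,

$$\sin\theta-\theta\cos\theta=(1-\cos\theta)^{3/2}J(\cos\theta),$$

with $J$ smooth and positive on $(-1,1]$, and $\cos\theta_l>-1$. Substitution in (3) gives (A6) for $l+1$, with

$$\phi^{[l+1]}(z,v)=\phi^{[l]}(z,v)+\pi^{-1}J(1)K^{[l]}(z,z)\,q_l(z,v)^{3/2}.$$

Each added term has a positive definite Hessian for $v\ne0$. The remainder $r^4\rho_l$ has Lipschitz third derivatives in $(z,v)$, because each derivative lowers the power of $r$ by at most one. This proves the first claim.

The Matérn covariance is an entire function of $r=|L(z-z')|$, with $L$ nonsingular. Its first odd Taylor term is $(-1)^bcr^{2b-1}$ with $c>0$. This gives (7) with $\phi(z,v)=c|Lv|^{2\nu}$. ■

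For the lemmas, call a continuous curve $\bar z:[0,1]\to\mathcal Z$ *admissible* at scale $a$ if two conditions hold. First, $|\bar z(t)-\bar z(t')|\ge c_0|t-t'|/2$. Second, on each cell, $\bar z$ is smooth with derivatives up to order $2b$ bounded by a fixed constant.

**Lemma A1.** *Let $G$ be a centred Gaussian field with regular covariance, and let $\bar z$ be a deterministic admissible curve. The covariance matrix $\Sigma^0$ of $(D_k^a(G\circ\bar z))_k$ satisfies*

$$\|\Sigma^0\|\le C\log(1/a),\qquad\Sigma_{kk}^0=\phi(\bar z(ka),\dot{\bar z}(ka+))+O(a).$$

**Proof of Lemma A1.** We have

$$\Sigma^0_{kl}=a^{-2\nu}\iint K\big(\bar z(a(k+r)),\bar z(a(l+r'))\big)\psi(r)\psi(r')\,dr\,dr'.$$

Integrating by parts $b$ times in each variable produces the factor $a^{2b-2\nu}=a$. So $K_0$ contributes $O(a)$ to every entry.

The derivatives of $\phi(z,v)$ up to order $2b$ are $O(1/|v|)$. For $|k-l|\ge2$, the same integration by parts shows that $\phi$ contributes $O(1/|k-l|)$. For $|k-l|\le1$, it contributes $O(1)$ by homogeneity. Summing along rows gives the norm bound.

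Within a cell, $\bar z(t')-\bar z(t)=(t'-t)\{\dot{\bar z}(ka+)+O(a)\}$. The formula for $\Sigma_{kk}^0$ follows from homogeneity and

$$(-1)^b\iint|r-r'|^{2b-1}\psi(r)\psi(r')\,dr\,dr'=2(2b-1)!\int\Psi^2=1.\qquad\blacksquare$$

**Lemma A2.** *Assume (C1). Fix $\eta>0$, nodes $i$ and $j$ (possibly equal), a scale $a$, deterministic $|c_k|\le1$, and $1\le\lambda\le1/a$. For $m\in\{i,j\}$, suppose that on $\mathcal E$*

$$\tilde d_{mk}=d_{mk}^a+\zeta_{mk}+O(a),$$

*where the $\zeta_{mk}\sim N(0,\sigma_k^2)$ are independent of each other and of $f$, and $0\le\sigma_k\le C$. Then, with $\omega=\nu/(\nu+2)$ and exception $Ce^{-\lambda}$,*

$$\Big|a\sum_kc_k\big[\tilde d_{ik}\tilde d_{jk}-1_{\{i=j\}}\{V_i(ka)+\sigma_k^2\}\big]\Big|\le Ca^{-\eta}\big(\sqrt{a\lambda}+a^\omega\big).$$

**Proof of Lemma A2.** Condition on all fields other than $f_i$ and $f_j$. At the cost of a factor $\kappa^2$ in probability, take these two to be Gaussian. Put $G_m=f_m-\mu_m$ and $G=(G_m)_{m\in\{i,j\}}$.

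*Step 1: approximating the trajectory with few linear measurements of $G$.* Choose a scale $\Delta\asymp a^{2/(\nu+2)}$, so that $\Delta\ge a$. On each cell of length $\Delta$, let $\Pi$ be polynomial interpolation of degree $b$ at equally spaced points that include the endpoints. Define

$$(\mathcal Tg)_m(t)=x_m(0)+\int_0^tf_m(g_{[S_m]}(r),u(r))\,dr,\qquad m=1,\ldots,p,$$

with the arguments of $f_m$ clipped to $[-B,B]$. Start from $x^{(0)}\equiv x(0)$, and iterate $x^{(r+1)}=\Pi\mathcal Tx^{(r)}$.

Use the norm $\|g\|_*=\max_m\sup_te^{-\varrho t}|g_m(t)|$. On $\mathcal E$, the map $\mathcal T$ has Lipschitz constant at most $C/\varrho$, and $\Pi$ has norm at most $Ce^{\varrho\Delta}$. Also $\mathcal Tx=x$ and $\|\Pi x-x\|_*\le C\Delta^{\alpha+1}$. For a large constant $\varrho$ and small $\Delta$, it follows that

$$\|x^{(r+1)}-x\|_*\le\tfrac12\|x^{(r)}-x\|_*+C\Delta^{\alpha+1}.$$

Let $\bar x$ be the iterate after $\lceil(\nu+1)\log_2(1/\Delta)\rceil$ steps, and let $\bar z_m=(\bar x_{[S_m]},u)$. On each cell of length $\Delta$, the polynomial $\bar x_m$ is within $C\Delta^{\alpha+1}$ of the degree $b$ Taylor polynomial of $x_m$. Markov's inequality for polynomials gives, on $\mathcal E$ and on each cell,

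$$\Big|\frac{d^q}{dt^q}(\bar z_m-z_m)\Big|\le C\Delta^{\alpha+1-q},\qquad0\le q\le b.\tag{A7}$$

In particular, $\bar z_i$ and $\bar z_j$ are admissible on $\mathcal E$.

Each iteration uses $O(1/\Delta)$ integrals of $G$ along the preceding iterate. Thus $\bar x$ is determined by

$$N\le C\Delta^{-1}\log(1/a)$$

continuous linear functionals of $G$, each chosen as a function of the earlier values. Note that $aN\le Ca^\omega\log(1/a)$.

*Step 2: replacing the trajectory.* On a cell of length $a$, write

$$f_m(z_m)-f_m(\bar z_m)=g^Te,\qquad e=z_m-\bar z_m,\qquad g=\int_0^1\nabla f_m(\bar z_m+re)\,dr.$$

On $\mathcal E$, the norms $\|g\|_{C^{\alpha-1}}$ and $\|e\|_{C^{\alpha+1}}$ on this cell are bounded. Let $P_g$ and $P_e$ be their Taylor polynomials, of degrees $b-2$ and $b$. Then

$$g^Te=(g-P_g)^Te+P_g^T(e-P_e)+P_g^TP_e.$$

The first two terms are $O(a^{\alpha-1}\Delta^{\alpha+1})$ and $O(a^{\alpha+1})$, and $D_k^a$ annihilates the third. By (A2), $D_k^a(\mu_m\circ\bar z_m)=O(a)$.

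Put $X_{mk}=D_k^a(G_m\circ\bar z_m)+\zeta_{mk}$. We conclude that, on $\mathcal E$,

$$|\tilde d_{mk}-X_{mk}|\le C(a^{\alpha-1-\nu}\Delta^{\alpha+1}+a^{\alpha+1-\nu})\le Ca^{\omega-2(\nu-\alpha)}.\tag{A8}$$

*Step 3: conditioning on the measurements.* Let $\mathcal H$ be the Cameron–Martin space of $G$. Successive Gaussian regression gives

$$G=\sum_{r=1}^N\xi_re_r+G^\perp,$$

with the following properties:

- the $\xi_r$ are independent standard normal variables;
- $\bar x$ and the $e_r$ are functions of $\xi=(\xi_r)$, and the nonzero $e_r$ are orthonormal in $\mathcal H$;
- given $\xi$, the field $G^\perp$ is centred Gaussian, and its Cameron–Martin space is the orthogonal complement of the $e_r$.

To see this, condition on $\xi_1,\ldots,\xi_{r-1}$, which fixes the $r$th functional. Let $\xi_r$ be its standardized value on the current residual field, and let $e_r$ be the conditional covariance of that field with $\xi_r$. If the value has variance zero, take $e_r=0$ and an independent normal $\xi_r$.

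The event that both curves are admissible depends only on $\xi$ and contains $\mathcal E$. We work on this event. Let $\Gamma$ map $g\in\mathcal H$ to $(D_k^a(g_m\circ\bar z_m))_{m,k}$, and put $\Sigma=\Gamma\Gamma^*+{\rm Cov}(\zeta)$. This is the covariance that $X$ would have if the curves were deterministic. It is block diagonal in $m$, and $\|\Sigma\|\le C\log(1/a)$ by Lemma A1.

Given $\xi$, the vector $X$ is Gaussian with mean $X_0=\Gamma\sum_r\xi_re_r$ and covariance $\Sigma-\Sigma_1$, where $\Sigma_1=\sum_r(\Gamma e_r)(\Gamma e_r)^T$. Moreover,

$$|X_0|^2\le\|\Sigma\|\,|\xi|^2,\qquad{\rm tr}\,\Sigma_1\le N\|\Sigma\|.\tag{A9}$$

*Step 4: concentration.* Let $A$ be a deterministic symmetric matrix with $\|A\|\le1$, and put $Z=X-X_0$. Then

$$X^TAX-{\rm tr}(A\Sigma)=X_0^TAX_0+2X_0^TAZ+\{Z^TAZ-E(Z^TAZ\mid\xi)\}-{\rm tr}(A\Sigma_1).$$

Outside an event of probability $Ce^{-\lambda}$, we have

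$$|\xi|^2\le C(N+\lambda),\qquad|X_0^TAZ|\le C\|\Sigma\|\,|\xi|\sqrt\lambda,$$

$$|Z^TAZ-E(Z^TAZ\mid\xi)|\le C\|\Sigma\|\big(\sqrt{\lambda/a}+\lambda\big).$$

These are the chi-squared tail bound, the normal tail bound, and the Hanson–Wright inequality (Rudelson & Vershynin, 2013) in dimension at most $2/a$. With (A9) and $a\lambda\le1$, they give

$$a|X^TAX-{\rm tr}(A\Sigma)|\le C\log(1/a)\big(aN+\sqrt{a\lambda}\big).\tag{A10}$$

Choose $A$ so that $X^TAX=\sum_kc_kX_{ik}X_{jk}$. By Lemma A1 and (A7), on $\mathcal E$,

$$a\,{\rm tr}(A\Sigma)=1_{\{i=j\}}\,a\sum_kc_k\{V_i(ka)+\sigma_k^2\}+O(a+\Delta^\alpha),$$

and $a+\Delta^\alpha\le Ca^\omega$.

Taking $A=I$ in (A10) also gives $a|X|^2\le C\log(1/a)$. By (A8) and the Cauchy–Schwarz inequality, replacing $X$ by $\tilde d$ changes $aX^TAX$ by at most $Ca^{\omega-2(\nu-\alpha)}\log(1/a)$. Choosing $\nu-\alpha\le\min(\eta,\omega)/4$ completes the proof. ■

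**Lemma A3.** *Assume (C1). Let $F$ be $\phi_i$ or $\partial_j\phi_i$, and put $Y=(z_i,\dot z_i)$. Fix $\eta>0$, a scale $a$, and $1\le\lambda\le1/a$. With exception $Ca^{-1}e^{-\lambda}$,*

$$\max_{L\le1/a}\Big|a\sum_{k<L}D_k^a(F\circ Y)\,d_{jk}^a-\int_0^{La}\partial_jF(Y(t))V_j(t)\,dt\Big|\le Ca^{-\eta}\big(\sqrt{a\lambda}+a^{3/7}\big).$$

**Proof of Lemma A3.** On cell $k$, write $Y=P+\rho$, where $P$ is the Taylor polynomial of degree $b-1$ and $|\rho|\le Ca^\alpha$. Since $|\dot z_i|\ge c_0$, the function $F$ is smooth near $Y(ka)$. Since $|Y-Y(ka)|\le Ca$,

$$F(Y)=F(P)+\nabla F(Y(ka))^T\rho+O(a^{\alpha+1}).$$

Now $D_k^a\rho=D_k^aY$. By (A2), the coefficients of $F\circ P$, $z_i$ and $\dot u$ are all $O(a^{\alpha+1-\nu})$. Only the parent velocities remain:

$$D_k^a(F\circ Y)=\sum_{m\in S_i}\partial_mF(Y(ka))\,d_{mk}^a+O(a^{\alpha+1-\nu}).$$

After multiplication by $d_{jk}^a=O(a^{\alpha-\nu})$, the error is $O(a^{1/2})$.

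Apply Lemma A2 without noise, with $c_k=1_{\{k<L\}}$, for every $L$ and every $m\in S_i$. Since $\omega\ge3/7$, with exception $Ca^{-1}e^{-\lambda}$,

$$\max_{m\in S_i}\max_L\Big|a\sum_{k<L}\{d_{mk}^ad_{jk}^a-1_{\{m=j\}}V_j(ka)\}\Big|\le Ca^{-\eta}\big(\sqrt{a\lambda}+a^{3/7}\big).$$

The random weights $\partial_mF(Y(ka))$ have bounded size and bounded total variation in $k$. By summation by parts, inserting them changes this bound only by a constant factor. Replacing the resulting Riemann sum by its integral costs $O(a)$. ■

For the last lemma, let $\mathcal K=\mathbb R^b\oplus L^2[0,1]$. Define the isomorphism $\mathcal J$ from $\mathcal K$ onto the Sobolev space $H^b[0,1]$, and the elements $\chi_t\in\mathcal K$, by

$$\mathcal J(c,g)(t)=\sum_{k<b}\frac{c_kt^k}{k!}+\int_0^t\frac{(t-r)^{b-1}}{(b-1)!}g(r)\,dr=\langle\chi_t,(c,g)\rangle.$$

For a bounded function $W$, let $\mathcal D_W(c,g)=(c,Wg)$.

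**Lemma A4.** *Let $K$ be regular of order $b$. Let $z$ be a curve in the interior of $\mathcal Z$ with $\|z\|_{C^b}\le C$ and $|z(t)-z(t')|\ge c_0|t-t'|$. Put $W=2(2b-1)!\,\phi(z,\dot z)$. Then*

$$K(z(t),z(t'))=\langle\chi_t,(\mathcal D_W+E)\chi_{t'}\rangle$$

*for an operator $E$ with $\|E\|_{\rm HS}\le C$.*

**Proof of Lemma A4.** Put $R(t,t')=K(z(t),z(t'))-\langle\chi_t,\mathcal D_W\chi_{t'}\rangle$. It suffices to bound $R$ in $H^b\otimes H^b$, because we may then take $E=(\mathcal J^{-1}\otimes\mathcal J^{-1})R$. By approximation in $C^b$ and weak compactness, we may assume that $z$ is smooth, provided our bounds use only $\|z\|_{C^b}$ and $c_0$.

For $k,l\le b$ with $k+l<2b$, the derivatives $\partial_t^k\partial_{t'}^l$ of both terms of $R$ are bounded. For $k=l=b$, the contribution of $K_0$ is bounded, and

$$\partial_t^b\partial_{t'}^b\langle\chi_t,\mathcal D_W\chi_{t'}\rangle=W(t)\,\delta_0(t-t'),$$

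where $\delta_0$ is the Dirac mass.

It remains to treat $\Phi(t,t')=(-1)^b\phi(z(t),w)$, where $w=z(t')-z(t)$. By homogeneity,

$$\Phi(t,t')=(-1)^b|t-t'|^{2b-1}\phi\big(z(t),w/(t'-t)\big),$$

and the last factor is smooth. By the Leibniz rule, the distribution $\partial_t^b\partial_{t'}^b\Phi$ equals $W(t)\delta_0(t-t')$ plus the classical derivative off the diagonal. The two Dirac terms cancel in $R$.

In the chain rule for the classical derivative, every term with at most $2b-1$ derivatives in the second argument of $\phi$ is bounded. The only other term is

$$\nabla_v^{2b}\phi(z(t),w)\big[\dot z(t)^{\otimes b},\dot z(t')^{\otimes b}\big].$$

This tensor has norm $O(1/|t-t'|)$. It vanishes when all its arguments equal $w/(t'-t)$, because $r\mapsto\phi(z(t),rw)$ is a polynomial of degree $2b-1$ for $r>0$. Since $b\ge2$, both $\dot z(t)$ and $\dot z(t')$ differ from $w/(t'-t)$ by $O(|t-t'|)$. This term is therefore bounded too. ■
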